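\documentclass[11pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Fixed Point Theorem for \\
Adaptive ISTA with the Median Absolute Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Iterative Soft-Thresholding Algorithm (ISTA) can set its own threshold from the median magnitude of the vector being thresholded.
Feng and Selesnick showed that the resulting fixed points solve a LASSO problem, with a parameter proportional to the median magnitude of the gradient, and stated that they do not depend on the step size.
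We derive the whole theorem from one identity, which holds because the median commutes with nondecreasing functions.
The proof takes a few lines and never examines the support of the fixed point.
The same idea gives a converse, and shows exactly when the theorem holds for a median that averages two middle entries.
\end{abstract}

\section{Introduction}

A standard way to recover a sparse vector from noisy linear measurements $y\in\R^M$, taken with a matrix $A\in\R^{M\times N}$, is to solve the LASSO problem \cite{tibshirani}
\begin{align}\label{lasso}
\min_{x\in\R^N}\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1,\quad \lambda\ge0 .
\end{align}
The Iterative Soft-Thresholding Algorithm (ISTA) \cite{daubechies} alternates a gradient step of size $\mu$ with the entrywise map
\begin{align}\label{soft}
\soft(z,\tau)=\sign(z)\,(|z|-\tau)_+
\end{align}
at the threshold $\tau=\mu\lambda$.
For every $\mu>0$, its fixed points are the solutions of \eqref{lasso} \cite{combettes}.

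When a suitable $\lambda$ is unknown, the threshold can be computed from the current iterate.
Rules that keep a prescribed number of entries are analyzed in \cite{wang} for iterative thresholding and in \cite{mousavi} for Approximate Message Passing (AMP).
Other rules estimate the noise level.
For AMP, the fixed points are LASSO solutions, and the threshold can be calibrated against $\lambda$ when $A$ is a large Gaussian matrix \cite{bayati}.

Feng and Selesnick \cite{feng} treat an arbitrary deterministic $A$.
They estimate the noise by the Median Absolute Deviation (MAD), as in wavelet denoising \cite{donoho}, which leads to
\begin{align}\label{aista}
x^{k+1}&=T\big(x^k+\mu A^T(y-Ax^k)\big),\quad \mu>0,\\
T(z)&=\soft(z,\gamma\med|z|),\quad \gamma>1. \nonumber
\end{align}
Their main theorem \cite[Theorem~1]{feng} gives a condition satisfied by the fixed points of \eqref{aista}, identifies these points as LASSO solutions, and asserts that they are invariant to $\mu$.\footnote{The value $\mu=0$ has to be excluded, since the iteration then ignores the data. The proof in \cite{feng} also divides by $\mu$.}

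Their proof is the only earlier one we know.
It bounds the size of the support in a lemma, splits the optimality condition by the sign of each coordinate, compares magnitudes on and off the support, and then counts coordinates to locate the median.
Invariance is inferred from the absence of $\mu$ in the resulting condition.
That inference needs a further argument, because the condition is only shown to be necessary.

This paper contributes the following.
\begin{enumerate}
\item We replace all of these steps by the single identity \eqref{key}. One value of its parameter gives the fixed point condition, and another gives invariance.
\item We prove a converse, and settle the case of the averaged median for even $N$.
\item As a supplement, we obtain local linear convergence without the matrix recurrence used in \cite{feng}.
\end{enumerate}

Both ingredients of the main proof are classical.
Soft thresholding leaves a clipped vector as its remainder, which is a case of Moreau's decomposition \cite{moreau}.
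Quantiles commute with nondecreasing functions \cite{koenker}, a fact that Powell \cite{powell} applied to censored data.
We only combine the two.

\section{Properties of the Fixed Points}

Throughout, $A$ and $y$ are arbitrary, and scalar functions act on vectors entry by entry.

\subsection{Fixed Point Condition}

We begin with the two objects that appear in the theorem.

\begin{definition}
The subdifferential $\partial\|x\|_1$ is the set of $g\in[-1,1]^N$ such that $g_i=\sign(x_i)$ whenever $x_i\neq0$.\footnote{The interval at $x_i=0$ is printed as $(-1,1)$ in \cite{feng}. It must be closed, as the fixed point $x=0$ for $A=I$ and $y=(1,1,\gamma)^T$ shows.}
\end{definition}

For every $\tau\ge0$,
\begin{align}\label{prox}
x=\soft(z,\tau)\iff z-x\in\tau\,\partial\|x\|_1 .
\end{align}
Indeed, both sides say that $z_i=x_i+\tau\sign(x_i)$ where $x_i\ne0$, and that $|z_i|\le\tau$ where $x_i=0$.

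\begin{definition}\label{def_median}
The median $\med v$ is the middle entry of $v\in\R^N$ after sorting. For even $N$, we fix either of the two middle positions.
\end{definition}

Thus the median is attained at an index, as it is throughout \cite{feng}.
The average of the two middle entries is treated in Section~\ref{sec_even}.
A nondecreasing function $f$ keeps a sorted list sorted, so
\begin{align}\label{monotone}
\med f(v)=f(\med v).
\end{align}

\begin{theorem}\label{main}
Let $\gamma>1$, and let $x$ be a fixed point of \eqref{aista} for some step size $\mu>0$. Put
\begin{align}\label{notation}
r=A^T(y-Ax),\qquad \lambda=\gamma\med|r| .
\end{align}
Then $x$ satisfies the fixed point condition
\begin{align}\label{condition}
r\in\lambda\,\partial\|x\|_1 ,
\end{align}
solves the LASSO problem \eqref{lasso} with this $\lambda$, and is a fixed point for every step size $\nu>0$.
\end{theorem}

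\begin{IEEEproof}
Let $z=x+\mu r$ and $\tau=\gamma\med|z|$, so that $x=\soft(z,\tau)$.
By \eqref{soft}, the remainder $\mu r=z-x$ equals $\sign(z)\min(|z|,\tau)$.
Hence, for $t\ge0$,
\begin{align}\label{split}
|tx+\mu r|=t\,(|z|-\tau)_+ +\min(|z|,\tau).
\end{align}
The right side is a nondecreasing function of $|z|$ that is the identity on $[0,\tau]$.
Since $\med|z|\le\tau$, \eqref{monotone} gives
\begin{align}\label{key}
\med|tx+\mu r|=\med|z|\quad\text{for all } t\ge0 .
\end{align}

Taking $t=0$ gives $\tau=\mu\lambda$.
So \eqref{prox} yields \eqref{condition}, which says that $0$ is a subgradient at $x$ of the convex objective in \eqref{lasso}.

Taking $t=\mu/\nu$ gives $\gamma\med|x+\nu r|=\nu\lambda$.
So $T(x+\nu r)=\soft(x+\nu r,\nu\lambda)=x$, by \eqref{condition} and \eqref{prox}.
\end{IEEEproof}

\begin{remark}
The case $t=0$ of \eqref{key} is the equality that \cite{feng} reaches through its analysis of the support.
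Here ties and a zero median need no separate treatment.
The proof also works unchanged for $\gamma=1$, for any order statistic in place of the median, and for any differentiable convex loss with negative gradient $r$.
\end{remark}

Condition \eqref{condition} alone does not make $x$ a fixed point.
For example, if $A=I$ and $y$ has no zero entry, then $x=y$ satisfies \eqref{condition} but $T(y)\neq y$.
Such exceptions occur only at $\lambda=0$.

\begin{corollary}\label{converse}
Let $x\in\R^N$, with $r$ and $\lambda$ as in \eqref{notation}.
Then $x$ is a fixed point of \eqref{aista} if and only if \eqref{condition} holds and either $\lambda>0$ or $\med|x|=0$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{main}, we may assume \eqref{condition}.
Let $z=x+\mu r$.
Then $x=\soft(z,\mu\lambda)$ by \eqref{prox}, so $\mu|r|=\min(|z|,\mu\lambda)$.
Taking medians,
\begin{align*}
\mu\lambda/\gamma=\min(\med|z|,\mu\lambda).
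\end{align*}
If $\lambda>0$, the left side is below $\mu\lambda$.
Therefore $\gamma\med|z|=\mu\lambda$ and $T(z)=x$.
If $\lambda=0$, then $r=0$ and $z=x$.
A positive threshold changes every nonzero vector, so $T(x)=x$ exactly when $\med|x|=0$.
\end{IEEEproof}

\subsection{The Averaged Median}\label{sec_even}

For even $N$, the median is often defined as the mean of the two middle entries.
Theorem~\ref{main} can fail under this convention.
Take $N=2$, $A=I$, $y=(1,0)^T$, $\mu=1$ and $1<\gamma<2$.
The only fixed point is $x=T(y)=(1-\gamma/2,\,0)^T$.
It has $r_1=\gamma/2$ and $\lambda=\gamma^2/4$, which violates \eqref{condition}.
Formula \eqref{split} identifies all such failures.

\begin{proposition}\label{even}
Let $N$ be even, let $\med$ be the averaged median, and let $x$ be a fixed point of \eqref{aista} with $K$ nonzero entries.
Then $x$ is a LASSO solution for some parameter, and $K\le N/2$. Moreover:
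\begin{enumerate}
\item If $K<N/2$, every conclusion of Theorem~\ref{main} holds. This is always the case when $\gamma\ge2$.
\item If $K=N/2$, then \eqref{condition} fails, and $x$ is not a fixed point for any other step size.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $a\le b$ be the middle entries of $|z|$, where $z=x+\mu r$.
The threshold is $\tau=\gamma(a+b)/2\ge a$.
Thus $K\le N/2$, with equality exactly when $b>\tau$, which is impossible for $\gamma\ge2$.
By \eqref{prox}, $r\in(\tau/\mu)\,\partial\|x\|_1$, so $x$ solves \eqref{lasso} with parameter $\tau/\mu$.
Applying \eqref{monotone} to \eqref{split} at both middle positions gives
\begin{align*}
2\med|tx+\mu r|=a+\min(b,\tau)+t\,(b-\tau)_+ .
\end{align*}

If $b\le\tau$, this is \eqref{key}, and the proof of Theorem~\ref{main} applies.

If $b>\tau$, the equality in \eqref{key} holds only at $t=1$.
As $x\ne0$, the only $c\ge0$ with $r\in c\,\partial\|x\|_1$ is $c=\tau/\mu$.
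Hence \eqref{condition} would force that equality at $t=0$, and being a fixed point for step size $\nu$ forces it at $t=\mu/\nu$.
\end{IEEEproof}

\begin{remark}
The wording of \cite[Theorem~1]{feng} also allows \eqref{condition} to be read as a hypothesis on the fixed point.
By Theorem~\ref{main} and Proposition~\ref{even}, that weaker statement is true for the lower, upper and averaged medians alike.
\end{remark}

\section{Local Convergence Analysis}

We return to the median of Definition~\ref{def_median}.
The local analysis in \cite{feng} assumes that the iterates share the support, signs and median index of the fixed point.
The following condition guarantees this near the fixed point.

\begin{definition}
A fixed point $x$ with support $\I$ is nondegenerate if $\lambda>0$, $|r_i|<\lambda$ for all $i\notin\I$, and $|r_j|=\med|r|$ for exactly one index $j$.
\end{definition}

Here $j\notin\I$, because $|r_j|=\lambda/\gamma<\lambda$.
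Write $s=\sign(x_\I)$ and $\epsilon=\sign(r_j)$, and let subscripts on $A$ select columns.
Following \cite{feng}, we call $x$ stable if the Jacobian found there,
\begin{align*}
J=I-\mu A_\I^TA_\I+\gamma\mu\epsilon\, sA_j^TA_\I ,
\end{align*}
has spectral radius $\rho(J)<1$. We set $\rho(J)=0$ if $\I$ is empty.

\begin{proposition}
Let $x$ be a nondegenerate stable fixed point, and let $\rho(J)<q<1$.
If $x^0$ is close enough to $x$, then $\|x^k-x\|_2=O(q^k)$.
\end{proposition}

\begin{IEEEproof}
Take $z$ and $\tau=\mu\lambda$ from the proof of Theorem~\ref{main}.
We have $|z_i|>\tau$ on $\I$.
Off $\I$, we have $z_i=\mu r_i$ and so $|z_i|<\tau$.
The median of $|z|$ is therefore attained only at $j$, and it is positive.
These strict inequalities survive small perturbations.
So for $u$ in a neighborhood $U$ of $x$, the next iterate $u^+$ vanishes off $\I$ and satisfies
\begin{align*}
u^+_\I=w_\I-\gamma\epsilon\,w_j\,s,\qquad w=u+\mu A^T(y-Au).
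\end{align*}
If $u$ also vanishes off $\I$, subtracting the same equation for $x$ gives $u^+_\I-x_\I=J(u_\I-x_\I)$.

Choose $C$ with $\|J^k\|_2\le Cq^k$ for all $k\ge0$.
For $x^0$ close enough to $x$, the iterate $x^1$ vanishes off $\I$, and the closed ball of radius $C\|x^1-x\|_2$ about $x$ lies in $U$.
By induction, all later iterates stay in this ball, vanish off $\I$, and obey $x^{k+1}_\I-x_\I=J^k(x^1_\I-x_\I)$.
\end{IEEEproof}

\section{Conclusion \& Future Work}

The fixed point theorem of Feng and Selesnick follows from one observation: rescaling the part of a vector that exceeds the threshold leaves its median magnitude unchanged.
Scaling that part to zero gives the fixed point condition, and scaling it by $\mu/\nu$ changes the step size from $\mu$ to $\nu$.
The argument relies on the relation $x=T(x+\mu r)$, so it does not control iterates far from a fixed point.
Conditions for global convergence, a question raised in \cite{feng}, will need other tools.

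\end{document}
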